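# Distributive multigrid for non-staggered Stokes flow in a cube: uniform convergence in the stabilization parameter by odd coarsening

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multigrid for Stokes flow in the unit cube of dimension $d\ge2$ with no-slip walls. The equations are discretized by central differences on a cell-centered non-staggered grid, with the pressure stabilization term $-ch^2\Delta_hp$. The zone of $c$ on which a cycle can converge uniformly is shown to depend on the parity of the coarsening ratio. For every odd ratio we give local transfer operators and an explicit coarse-grid parameter. With these, the W-cycle with sufficiently many sweeps is a contraction in the natural norm of the scheme, uniformly in the mesh size and in all $c\in[0,\infty)$. The smoother is damped distributive Jacobi relaxation, or two-color distributive relaxation with a sufficiently small damping factor. Neither that factor nor the number of sweeps depends on $h$ or $c$. The result includes $c=0$, where the inf-sup condition fails. For every even ratio, including standard coarsening, we prove that such uniformity is impossible if the restriction and pre-smoother are local and periodic, the relaxation is bounded uniformly in $c$, and each coarse cell carries the usual $d+1$ unknowns.

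## 1. Introduction

Multigrid methods [1,2] aim to solve a discretized boundary value problem with a fixed amount of work per unknown. We consider this aim for the Stokes flow

$$
\begin{cases}-\Delta u+\nabla p=f&\text{in }\Omega=(0,1)^d,\\ \nabla\cdot u=0&\text{in }\Omega,\\ u=0&\text{on }\partial\Omega,\end{cases}\tag{1}
$$

where $d\ge2$, $u$ is the velocity and $p$ is the pressure. Nonzero boundary data would change only the right-hand side of the discrete system.

Distributive relaxation for (1) goes back to Brandt and Dinar [3], and was developed further in [4,5]. Two-grid and W-cycle theories for distributive, Braess–Sarazin and Uzawa smoothers are given in [4,6,7]. These theories assume a stable or sufficiently stabilized discretization, and their constants depend on the stability constant. Likewise, the unstable $Q_1$–$P_0$ element is stabilized in [8] before multigrid is applied. The algebraic analysis in [9] gives two-grid bounds for a transformed system with Galerkin coarsening.

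On a non-staggered grid, central differences hardly see checkerboard pressures, so a term $-ch^2\Delta_hp$ is added to the continuity equation [1,10]. Zhu and Zhang [11] asked which values of $c$ are suitable for multigrid. They studied two-color distributive relaxation by local Fourier analysis (LFA), and the smoothing factor they obtained tends to one as $c\to0$. Their analysis uses an infinite grid and an ideal coarse-grid correction. Brandt and Ta'asan [12] had observed that usual cycles are asymptotically slow for unstabilized schemes, and proposed a modified algorithm supported by mode analysis and experiments. For scalar circulant matrices, Donatelli, Serra-Capizzano and Sesana [13] showed that coarsening by three can handle a symbol that vanishes at both $0$ and $\pi$. Coarsening by three for the stable staggered Stokes scheme is studied by LFA in [14]. To our knowledge, no multigrid cycle for the non-staggered scheme has been proved to converge uniformly in $c$, or at $c=0$.

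In this paper, we analyze the complete cycle with no-slip walls. For an odd coarsening ratio, we construct a W-cycle of linear cost that converges uniformly on the whole half-line $c\ge0$, provided enough damped sweeps are used (Theorem 8). Every level carries the same non-staggered scheme. The transfers scale smooth and checkerboard modes differently, and the parameter is moved toward $1$ on coarser grids. For an even ratio, we show that a cycle of the usual local form with bounded relaxation deteriorates at least like $c^{-1/2}$, whatever its prolongation and coarse solver (Theorem 9).

Three ingredients carry the convergence proof beyond LFA: a stability estimate uniform in $c$, a bound for the velocity near the walls, and an energy estimate for the resolvent of the relaxation. The last one does not require the no-slip Laplacian to commute with the gradient.

## 2. Discretizing Stokes flow and uniform stability

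*2.1 Discrete Stokes flow*

Let $h=1/n$ with $n\ge2$, and place all unknowns at the centers of the $n^d$ cells. Near a wall, stencils are applied after even or odd reflection of the grid function in that wall.

Let $\Lambda_j^e$ and $\Lambda_j^o$ be the stencil $[-1\ \ 2\ \ {-1}]$ in direction $j$, with even and odd reflection respectively. Let $G_j$ be the stencil $\frac12[-1\ \ 0\ \ 1]$ with even reflection. Then $-G_j^T$ is the same stencil with odd reflection. Put $Gp=(G_1p,\dots,G_dp)$ and $N=\sum_j\Lambda_j^e$, and let $A$ act as $\sum_j\Lambda_j^o$ on each velocity component.

We write $p$ for $hp$, and multiply the momentum and continuity equations by $h^2$ and $h$. The discrete operator becomes

$$
L=\begin{pmatrix}A&G\\-G^T&cN\end{pmatrix},\qquad c\ge0. \tag{2}
$$

For $d=2$, its interior stencil is that of [11]. Pressures and continuity residuals always have mean zero.

We also use the free-slip operator $L_0$. It is obtained by replacing $A$ with $A_0$, which acts on $u_j$ as $\Lambda_j^o+\sum_{i\ne j}\Lambda_i^e$. The matrix $A-A_0$ is diagonal, nonnegative, and supported on the wall cells. We have $A_0G=GN$, whereas $AG\ne GN$.

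*2.2 Fourier symbols and norms*

Vectors may be complex, $\|\cdot\|$ is the Euclidean norm, and $\|v\|_M^2=\langle Mv,v\rangle$. Constants in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on $d$ and the coarsening ratio $m$, unless stated otherwise. They never depend on $n$ or $c$.

In one dimension, the eigenvectors of $\Lambda^e$ are $\cos(k\pi(i-\frac12)/n)$, $0\le k<n$. Those of $\Lambda^o$ are the corresponding sines, $1\le k\le n$. With $\theta_j=k_j\pi/n$, the tensor-product cosines diagonalize

$$
N,\qquad G^TG,\qquad \Sigma:=G^TA_0^{-1}G+cN,\qquad F:=\prod_j(I-\tfrac14\Lambda_j^e).
$$

On nonconstant modes, their symbols are respectively

$$
\lambda=4\sum_j\sin^2\frac{\theta_j}2,\qquad \gamma=\sum_j\sin^2\theta_j,\qquad \sigma=\frac\gamma\lambda+c\lambda,\qquad \tilde F=\prod_j\cos^2\frac{\theta_j}2 .\tag{3}
$$

On these modes,

$$
4n^{-2}\le\gamma\le\lambda\le4d,\qquad (1+c)\gamma\lesssim\sigma\lesssim1+c,\qquad \gamma/\lambda\simeq\tilde F^2+\gamma. \tag{4}
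$$

The last relation follows from $\tilde F\lambda\le\gamma$ and from $\tilde F\ge(3/4)^d$ when $\lambda\le1$. Hence

$$
\|p\|_\Sigma^2\simeq\|Fp\|^2+\|Gp\|^2+c\|p\|_N^2,\qquad |\langle Gp,v\rangle|\le\|p\|_\Sigma\|v\|_{A_0}\le\|p\|_\Sigma\|v\|_A. \tag{5}
$$

The second estimate holds for every grid function $p$ if $\|\cdot\|_\Sigma$ is read as a seminorm.

For $x=(u,p)$ and $r=(r_u,r_p)$, define

$$
\|x\|_X^2=\|u\|_A^2+\|p\|_\Sigma^2,\qquad \|r\|_{X^*}^2=\|r_u\|_{A^{-1}}^2+\|r_p\|_{\Sigma^{-1}}^2,\qquad [r]^2=\|r_u\|^2+\frac{\|Gr_p\|^2}{1+c}. \tag{6}
$$

By (4), $[r]\lesssim\|r\|_{X^*}$. The norms $X_0$ and $X_0^*$ are defined with $A_0$ in place of $A$.

For fixed $c>0$, the $X$-norm is equivalent, up to scaling, to the discrete $H^1\times L^2$ norm. For $c=0$ we have $\min\sigma\simeq h^2$, so the usual inf-sup condition fails. The norm then controls the filtered pressure $Fp$ and the central gradient $Gp$. A similar pressure norm was used for the $Q_1$–$P_0$ element in [15].

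Finally, $\|\cdot\|_\partial$ denotes the Euclidean norm over a strip of cells along the walls. The number of layers in the strip depends only on $m$. It may be increased finitely many times, since all strip estimates below hold for each fixed width. We have

$$
\|v\|_\partial\lesssim\|v\|_A,\qquad \|q\|_\partial^2\lesssim\|q\|\,\big(\|Gq\|+\|q\|/n\big). \tag{7}
$$

The first bound follows by summing differences from the wall. For the second, expand $q$ in cosines in the normal direction. For $t\ge1/n$ we have $n^{-1}\sum_k(\sin^2(k\pi/n)+t^2)^{-1}\lesssim1/t$. The Cauchy–Schwarz inequality therefore gives $\|q\|_\partial^2\lesssim t^{-1}\|Gq\|^2+t\|q\|^2$. Take $t=1/n+\|Gq\|/\|q\|$.

*2.3 Stability for all parameters*

We use the following property of the Bogovskiĭ operator. If $\phi\in L^2(Q)$ has mean zero on a cube $Q$, there is $V\in H_0^1(Q)^d$ with

$$
\nabla\cdot V=\phi,\qquad\|\nabla V\|_{L^2}\lesssim\|\phi\|_{L^2},\qquad\|V\|_{L^2}\lesssim\sup_{\psi\in H^1(Q),\ \|\nabla\psi\|_{L^2}=1}\Big|\int_Q\phi\psi\Big|. \tag{8}
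$$

This is [16, (3.13) and Corollary 3.4] with Sobolev indices $0$ and $-1$. By scaling, the constants do not depend on the size of $Q$. The use of both bounds for parameter-dependent Stokes problems follows [17].

**Proposition 1** For every pressure $p$ there is a velocity $v$ such that

$$
\langle Gp,v\rangle=\|Fp\|^2+\|Gp\|^2,\qquad\|v\|_A\lesssim\|p\|_\Sigma,\qquad\|v\|\lesssim\|p\|_{N^{-1}}. \tag{9}
$$

Moreover, $L$ is invertible and $\|Lx\|_{X^*}\simeq\|x\|_X$ for all $c\ge0$.

Proof. Regard $\phi=Fp$ as a piecewise constant function on $Q=(0,n)^d$, and take $V$ from (8). The cell averages $\bar\psi$ of a function $\psi$ satisfy $\|\bar\psi\|_N\lesssim\|\nabla\psi\|_{L^2}$. Hence $\|V\|_{L^2}\lesssim\|p\|_{N^{-1}}$.

For each cell, consider the averages of $V_j$ over its two faces normal to direction $j$. Let $w_j$ be their mean and $\phi_j$ their difference. The divergence theorem gives $\sum_j\phi_j=\phi$. Since $V$ vanishes on the walls, $-G_j^Tw_j=(I-\frac14\Lambda_j^e)\phi_j$. The trace and Poincaré inequalities on unit cells give

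$$
\|w\|_A\lesssim\|\nabla V\|_{L^2}\lesssim\|Fp\|,\qquad\|w\|\lesssim\|V\|_{L^2}+\|\nabla V\|_{L^2}\lesssim\|p\|_{N^{-1}} .
$$

Put $v_j^0=-\prod_{i\ne j}(I-\frac14\Lambda_i^e)w_j$. Each factor is bounded in $\|\cdot\|$. It is also bounded in $\|\cdot\|_A$, because $\|\Lambda_i^ew_j\|_A\lesssim\|\Lambda_i^ew_j\|\lesssim\|w_j\|_A$. Since $G^Tv^0=F^2p$, the velocity $v=v^0+Gp$ satisfies (9).

The bound $\|Lx\|_{X^*}\lesssim\|x\|_X$ follows from (5). Conversely,

$$
\|u\|_A^2+c\|p\|_N^2=\operatorname{Re}\langle Lx,x\rangle\le\|Lx\|_{X^*}\|x\|_X .
$$

Testing the momentum equation with $v$ gives $\|Fp\|^2+\|Gp\|^2\lesssim(\|Lx\|_{X^*}+\|u\|_A)\|x\|_X$. Now (5) and Young's inequality yield $\|x\|_X\lesssim\|Lx\|_{X^*}$. □

*2.4 Velocity near the walls*

We next show that a small residual forces the velocity to be small in the wall strip. The method is to conjugate $L$ by a small power of a frequency weight, in the spirit of Šneĭberg's theorem [18]. The weight must be small at both frequencies $0$ and $\pi$.

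In one dimension, let $\varphi_l$ and $\psi_k$ be the normalized cosine and sine vectors. Set

$$
w_k=\frac{1+\min\{k,n-k\}}n,\qquad W_e\varphi_l=w_l\varphi_l,\qquad W_o\psi_k=w_k\psi_k,\qquad D_t=I-W_e^tW_o^{-t}. \tag{10}
$$

**Proposition 2** For real $|t|\le\frac14$, we have $\|D_tv\|\lesssim|t|\,\|v\|$ and $\|D_tv\|_{\Lambda^e}\lesssim|t|\,\|v\|_{\Lambda^o}$.

Proof. Put $U_{lk}=\langle\psi_k,\varphi_l\rangle$ and $\vartheta_k=k\pi/(2n)$. The matrix $\Lambda^o-\Lambda^e$ has the entry $2$ at each end of its diagonal and is zero elsewhere. Therefore

$$
4\,|\sin^2\vartheta_k-\sin^2\vartheta_l|\,|U_{lk}|=|\langle(\Lambda^o-\Lambda^e)\psi_k,\varphi_l\rangle|\le\frac8n\sin\vartheta_k\cos\vartheta_l .
$$

Since $|\sin(\vartheta_k-\vartheta_l)|\ge|k-l|/n$, for $k\neq l$ we obtain

$$
|U_{lk}|\max\Big\{1,\frac{\sin\vartheta_l}{\sin\vartheta_k}\Big\}\le\frac2{|k-l|}\,\frac{\max\{\sin\vartheta_k,\sin\vartheta_l\}\cos\vartheta_l}{\sin(\vartheta_k+\vartheta_l)}\le\frac2{|k-l|}. \tag{11}
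$$

Also $\langle D_t\psi_k,\varphi_l\rangle=U_{lk}(1-(w_l/w_k)^t)$, which vanishes if $w_k=w_l$. Both assertions thus follow if the matrix with entries $|1-(w_l/w_k)^t|/|k-l|$ for $w_k\ne w_l$, and zero otherwise, has norm $O(|t|)$.

Let $\mu<\mu'$ be the integers $nw_k$ and $nw_l$ in increasing order. Then $|k-l|\ge\mu'-\mu$, so the entry is at most

$$
|t|\Big(\frac{\mu'}\mu\Big)^{1/4}\frac{\log(\mu'/\mu)}{\mu'-\mu}\lesssim|t|\,\mu^{-3/8}\mu'^{-5/8}.
$$

Each integer occurs at most twice among the $nw_k$. Schur's test with the sequence $(nw_k)^{-1/2}$ completes the proof. □

**Proposition 3** There is $\delta=\delta(d)\in(0,\frac18]$ such that every $x=(u,p)$ satisfies

$$
\|u\|_\partial\lesssim\|x\|_X^{1-\delta}\,[Lx]^\delta. \tag{12}
$$

Proof. Let $W$ act in the first coordinate, as $W_o$ on each velocity component and as $W_e$ on the pressure. These weights commute with $A$, $N$ and $\Sigma$ on the respective components. Moreover $G_1W_e=W_oG_1$, and both weights commute with $G_j$ for $j\ne1$.

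Write $W^tx=(v,q)$. Then $LW^tx-W^tLx$ has first momentum component zero, momentum components $D_{-t}^TG_jq$ for $j\ne1$, and continuity component $-\sum_{j\ne1}G_j^TD_tv_j$. By Proposition 2 and $\Lambda_i^e\le\Lambda_i^o$, any velocity component $z_j$ with $j\ne1$ satisfies $\|D_{\pm t}z_j\|_{A_0}\lesssim|t|\,\|z_j\|_A$. Hence (5) and Proposition 1 give

$$
\|W^tx\|_X\lesssim\|W^tLx\|_{X^*}+|t|\,\|W^tx\|_X .
$$

Fix $t=t(d)\in(0,\frac14]$ so small that the last term can be absorbed.

On velocity modes $w_{k_1}^4\lesssim\lambda$. On pressure modes $w_{k_1}^2\le\gamma$, so $w_{k_1}^4/\sigma\lesssim\gamma/(1+c)$ by (4). Thus $\|W^2r\|_{X^*}\lesssim[r]$. Hölder's inequality now yields

$$
\|W^tx\|_X\lesssim\|Lx\|_{X^*}^{1-t/2}\|W^2Lx\|_{X^*}^{t/2}\lesssim\|x\|_X^{1-t/2}[Lx]^{t/2}.
$$

Within a fixed distance of either end of the interval, $|\psi_k|\lesssim n^{-1/2}\sin\vartheta_k$. By Cauchy–Schwarz, the norm of $u$ on the two strips normal to the first direction is

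$$
\lesssim\Big(\frac1n\sum_kw_k^{-2t}\Big)^{1/2}\|W_o^tu\|_A\lesssim\|W^tx\|_X .
$$

The other directions are treated in the same way. This proves (12) with $\delta=t/2$. □

## 3. Smoothing analysis of distributive relaxation with no-slip walls

*3.1 Distributive relaxation of the discrete system*

Put

$$
T=G^TG+cN^2,\qquad t_c=d+16d^2c\ge\|T\| .\tag{13}
$$

In the interior, $T$ is the scaled operator $ch^2\Delta_h^2-\Delta_{2h}$ of [11]. Let $0<\omega<1$, let $\chi_*$ be the indicator of a set of cells, and let $(r_u,r_p)$ be the current residual. A momentum step and a distributive step on that set are

$$
u\leftarrow u+\frac{\omega}{4d}\chi_*r_u,\qquad\qquad (u,p)\leftarrow(u-Gq,\ p+Nq)\quad\text{with}\quad q=\frac\omega{t_c}\chi_*r_p. \tag{14}
$$

The residual is updated after each step.

A *Jacobi sweep* performs the momentum step and then the distributive step on all cells. For a *two-color sweep*, color the cells red and black by the parity of their index sum, with indicators $\chi_R$ and $\chi_B$. The sweep performs the red and black momentum steps, followed by the red and black distributive steps.

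In both cases the error operator is $S=I-BL$, where

$$
Br=(\hat u-Gq,\ Nq),\qquad\Big(\frac{4d}\omega+Z_u\Big)\hat u=r_u,\qquad\Big(\frac{t_c}\omega+Z_p\Big)q=r_p+G^T\hat u. \tag{15}
$$

For Jacobi, $Z_u=Z_p=0$. For two colors, $Z_u=\chi_BA\chi_R$ and $Z_p=\chi_BT\chi_R$. The auxiliary function $q$ need not have mean zero.

Up to and including (22), constants may depend on an upper bound for $1/(1-\omega)$, but not otherwise on $\omega$.

*3.2 Coupling between the two colors*

**Proposition 4** If $q$ arises from (15) and $p=Nq$, then

$$
|\langle Z_pq,p\rangle|\lesssim(1+c)\|q\|_N^2+\sqrt{1+c}\,\|q\|\,\|p\|_\Sigma,\qquad\|GZ_pq\|\lesssim(1+c)\|q\|^{1/2}\|q\|_N^{1/2}. \tag{16}
$$

Proof. Only the two-color case needs proof. The function $q+\omega t_c^{-1}Z_pq$ has mean zero, and $\|Z_p\|\le t_c$. So the constant part of $q$ has norm at most $\omega\|q\|$, and therefore $\|q\|\lesssim n\|q\|_N$. Also $\|p\|\le n\|Gp\|$ by (4), and $\|p\|+\|Gq\|\lesssim\|q\|_N\lesssim\|q\|$. Thus (7) gives

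$$
\|q\|_\partial^2\lesssim\|q\|\,\|q\|_N,\qquad\|p\|_\partial^2\lesssim\|q\|_N\|Gp\|,\qquad\|q\|_\partial\|p\|_\partial\lesssim\|q\|_N^2+\|q\|\,\|Gp\|. \tag{17}
$$

Put $\chi=\chi_R-\chi_B$. Away from the walls, $G^TG$ couples only equal colors, and the part of $N^2$ coupling opposite colors is $4d(N-2d)$. There we also have $N(\chi q)=\chi(4dq-p)$. Hence

$$
Z_pq=cd\,\big(2p-\chi p-4dq+N(\chi q)\big)+z, \tag{18}
$$

where $z$ is supported in the wall strip and $\|z\|\lesssim(1+c)\|q\|_\partial$.

Test (18) with $p$, using $\langle q,p\rangle=\|q\|_N^2$ and $|\langle N(\chi q),p\rangle|\lesssim\|q\|\,\|p\|_N$. The first bound in (16) then follows from (17) and

$$
\sqrt c\,\|p\|_N+\sqrt{1+c}\,\|Gp\|\lesssim\|p\|_\Sigma .
$$

For the second bound, $G(\chi q)=-\chi Gq$ away from the walls, so $\|GN(\chi q)\|\le4d\|G(\chi q)\|\lesssim\|q\|_N+\|q\|_\partial$. Apply $G$ to (18) and use (17). □

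*3.3 Smoothing property for all parameters*

**Theorem 5** There is $\omega_0=\omega_0(d)\in(0,\frac12]$ with the following property. Let $S$ be the Jacobi sweep with $0<\omega<1$, or the two-color sweep with $0<\omega\le\omega_0$. Then for all $n\ge2$, $c\ge0$ and $\nu\ge1$,

$$
\|S^\nu x\|_X\le C\|x\|_X,\qquad[LS^\nu x]\le C\nu^{-1/4}\|x\|_X, \tag{19}
$$

where $C$ depends only on $d$ and $\omega$.

Proof. Fix a complex number $z$ with $|z|>1$ and a vector $y$. Put $x=(z-S)y$, $r=Ly$ and $e=Br=(u,p)$. Let $\hat u$ and $q$ be given by (15), so that $\hat u=u+Gq$ and $p=Nq$. Since $x=(z-1)y+e$,

$$
(f,g):=z^{-1}Lx=(1-z^{-1})r+z^{-1}Le,\qquad\|(f,g)\|_{X^*}\lesssim\|x\|_X .
$$

Set $s=(1-z^{-1})/\omega$, which has positive real part. Substituting (15) for $r$ gives

$$
(A+sM_1)u+G\tilde p=f-\omega sZ_u\hat u,\qquad\tilde p:=p+sM_2q, \tag{20}
$$

$$
cNp+sM_3q-G^Tu=g-\omega sZ_pq, \tag{21}
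$$

where

$$
M_1=4d-\omega A\simeq I,\qquad M_2=4d-\omega N\simeq I,\qquad M_3=t_c-\omega T\simeq(1+c)I .
$$

The symmetric matrices $N$, $M_2$ and $M_3$ commute. Let $\varepsilon=0$ for Jacobi and $\varepsilon=\omega$ for two colors, and define

$$
\begin{aligned}
D^2&=\|u\|_A^2+c\|p\|_N^2+|s|^2(1+c)\|q\|^2,& H^2&=|s|\big(\|u\|^2+(1+c)\|q\|_N^2\big),\\
Y^2&=D^2+H^2+\|p\|_\Sigma^2,&\mathcal R&=\|x\|_XY+\varepsilon Y^2 .
\end{aligned}
$$

Let $v$ be the velocity associated with $p$ in Proposition 1. By (4), (9) and $\|p\|_{N^{-1}}=\|q\|_N$,

$$
\|\tilde p-p\|_\Sigma\lesssim D,\qquad\|v\|_A\lesssim Y,\qquad|s|\big(\|\hat u\|^2+\|v\|^2\big)\lesssim H^2 .
$$

Since $\|Z_u\|\lesssim1$, the right side of (20) tested with $u$ or $v$ is $O(\mathcal R)$. By Proposition 4 and $\|Z_p\|\lesssim1+c$, the right side of (21) tested with $p$ or $\tilde p$ is also $O(\mathcal R)$. We now make three tests.

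First, test (20) with $u$ and (21) with $\tilde p$, and add the real parts. The terms containing $G$ cancel. Commutativity and $\operatorname{Re}s>0$ give

$$
\operatorname{Re}\big\langle(cN^2+sM_3)q,\ (N+sM_2)q\big\rangle\ge c\|p\|_N^2+|s|^2\langle M_3q,M_2q\rangle .
$$

Hence $D^2\lesssim\mathcal R$.

Second, test (20) with $u$ and (21) with $p$. Solve for $s\langle M_1u,u\rangle$ and $s\langle M_3q,Nq\rangle$, and take absolute values. By (5), $H^2\lesssim DY+\mathcal R$.

Third, test (20) with $v$. By (5) and (9), $\|p\|_\Sigma^2\lesssim DY+H^2+\mathcal R$.

These three estimates and Young's inequality give $Y^2\lesssim\|x\|_XY+\varepsilon Y^2$. For $\omega\le\frac12$ the constant depends only on $d$. So the last term is absorbed if $\omega_0(d)$ is small enough, and $Y\lesssim\|x\|_X$. Since $(z-1)y=x-e$ and $\|e\|_X\le Y$, the matrix $z-S$ is invertible and

$$
\|(z-S)^{-1}\|_X\lesssim|z-1|^{-1},\qquad|z|>1. \tag{22}
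$$

From now on, constants may depend on $\omega$. For $1<|z|\le2$ we have $|s|\simeq|z-1|\lesssim1$. By (15) and (16),

$$
[L(z-S)^{-1}x]=[r]\lesssim\|u\|+\sqrt{1+c}\,\|q\|^{1/2}\|q\|_N^{1/2}\lesssim|s|^{-3/4}Y\lesssim|z-1|^{-3/4}\|x\|_X. \tag{23}
$$

Estimate (22) is Ritt's resolvent condition, and we finish by a standard contour argument (cf. [19]). We have

$$
S^\nu=\frac1{2\pi i(\nu+1)}\oint_{|z|=1+1/\nu}z^{\nu+1}(z-S)^{-2}\,dz .
$$

On this circle $|z|^{\nu+1}\le4$, and $\oint|z-1|^{-a}|dz|\lesssim\nu^{a-1}$ for fixed $a>1$. Using (22) twice gives the first bound in (19), with $a=2$. Using (22) and (23) gives the second, with $a=7/4$. □

## 4. Coarse-grid correction with an odd coarsening ratio

*4.1 Coarse operator and transfers*

Let $m\ge3$ be odd and $n=mn'$ with $n'\ge2$. Primes denote coarse-grid quantities. The coarse operator $L'$ is (2) on $n'^d$ cells, with parameter

$$
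c'=\kappa^2c,\qquad\kappa=\begin{cases}m,&0\le c\le m^{-2},\\ c^{-1/2},&m^{-2}\le c\le m^2,\\ m^{-1},&c\ge m^2.\end{cases} \tag{24}
$$

Each coarse cell center is also a fine cell center. The interpolation $I_m$ places the coarse values at these fine cells and zeros elsewhere. It then multiplies by $m^{d/2}$ and applies the finite symmetric stencil with symbol

$$
\Phi(\theta)=\prod_{j=1}^d\Big(\frac{\sin m\theta_j}{m\sin\theta_j}\Big)^2. \tag{25}
$$

Up to normalization, this is multilinear interpolation within each of the $2^d$ parity classes of cells. For $m=3$, its one-dimensional symbol appears in [13].

The prolongation is

$$
P=\operatorname{diag}\Big(\big(I+(m-1)F\big)I_m,\ \ \big(\kappa I+(1-\kappa)F\big)I_m\Big), \tag{26}
$$

and the restriction is $P^T$. In (26), the stencils of $F$ and $I_m$ are applied with odd reflection to the velocity and with even reflection to the pressure. With the same convention, we define for the analysis

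$$
J=\operatorname{diag}\Big(I_m^T\big(I+(m^{-1}-1)F\big),\ \ I_m^T\big(\kappa^{-1}I+(1-\kappa^{-1})F\big)\Big). \tag{27}
$$

The pressure blocks and their transposes map constants to constants, so they preserve mean zero.

Let $P_0$ and $J_0$ be the same stencils with free-slip reflection, that is, with $u_j$ odd in direction $j$ and even in the other directions.

*4.2 Fourier representation of the transfers*

Let $\Gamma$ multiply each free-slip Fourier mode by $\gamma$.

**Proposition 6** For all $c\ge0$, we have $\|P_0x'\|_{X_0}\lesssim\|x'\|_{X_0'}$ and

$$
\|x-P_0J_0x\|_{X_0}+\|(P_0^TL_0-L_0'J_0)x\|_{X_0'^*}\lesssim\|\Gamma^{1/2}L_0x\|_{X_0^*}. \tag{28}
$$

Proof. Extend all functions by free-slip reflection to periodic grids of periods $2n$ and $2n'$. Put the origin at a coarse cell center, and expand in orthonormal exponentials.

Write a coarse frequency as $\Theta=\pi\alpha+m\xi$, with $\alpha\in\{0,1\}^d$ and $|\xi_j|\le\pi/(2m)$. Because $m$ is odd, its fine harmonics are

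$$
\theta^l=\pi\alpha+\xi+2\pi l/m,\qquad l\in\{0,\dots,m-1\}^d .
$$

The entry of $I_m$ from $\Theta$ to $\theta^l$ is $\Phi(\theta^l)$. For $l\ne0$, some coordinate of $\theta^l$ has distance at least $\pi/(2m)$ from $\pi\mathbb Z$, again because $m$ is odd. Hence

$$
\gamma(\theta^0)\simeq|\xi|^2,\quad\Phi(\theta^0)=1+O(|\xi|^2);\qquad\gamma(\theta^l)\simeq1,\quad\Phi(\theta^l)=O(|\xi|^2)\quad(l\ne0). \tag{29}
$$

Suppose first that $\xi\ne0$. Normalize the unknowns by $\operatorname{diag}(\lambda^{1/2},\sigma^{1/2})$ and the residuals by its inverse, so that the $X_0$ and $X_0^*$ norms become Euclidean. The symbol of $L_0$ becomes

$$
\hat L=\begin{pmatrix}I&ib\\ ib^T&1-|b|^2\end{pmatrix},\qquad b=\frac{(\sin\theta_1,\dots,\sin\theta_d)^T}{\sqrt{\lambda\sigma}},\qquad|b|\le1. \tag{30}
$$

Its Schur complement equals $1$, so $\hat L$ and $\hat L^{-1}$ are uniformly bounded.

We compare the fine symbols at $\theta^0$ with the coarse symbols at $\Theta$. We have $\lambda'\simeq\lambda$, $\gamma'\simeq\gamma$ and $c'\simeq c$, and hence $\sigma'\simeq\sigma$. Put $(m_u,m_p)=(m,1)$ if $\alpha=0$, and $(m_u,m_p)=(1,\kappa)$ otherwise. We claim that

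$$
\lambda'=m_u^2\lambda\,(1+O(|\xi|^2)),\qquad\sigma'=m_p^2\sigma\,(1+O(|\xi|^2)),\qquad b'=b+O(|\xi|). \tag{31}
$$

Taylor expansion gives the first relation, as well as $\sin\Theta_j=m\sin\theta^0_j+O(|\xi|^3)$ and $\gamma'=m^2\gamma(1+O(|\xi|^2))$. For the other two relations there are three cases.

(i) Let $\alpha=0$. Then $\gamma/\lambda\simeq1$ and $\gamma'/\lambda'=\gamma/\lambda+O(|\xi|^2)$. Also $c'\lambda'-c\lambda=(m^2c'-c)\lambda+O(c\lambda|\xi|^2)$, where $0\le m^2c'-c\le m^2$ by (24). This proves the relation for $\sigma'$. The one for $b'$ follows from $m_um_p=m$.

(ii) Let $\alpha\ne0$ and $c\le m^{-2}$. Both terms of $\sigma$ are multiplied by $m^2(1+O(|\xi|^2))$, and again $m_um_p=m$.

(iii) Let $\alpha\ne0$ and $c>m^{-2}$. Then $c\lambda\gtrsim1$, $\sigma=c\lambda+O(|\xi|^2)$ and $\sigma'=\kappa^2c\lambda'+O(|\xi|^2)$. Both $b$ and $b'$ are $O(|\xi|)$.

This proves (31). Up to $O(|\xi|^2)$, the value $\tilde F(\theta^0)$ is $1$ if $\alpha=0$ and $0$ otherwise. So the amplitudes in (26) are $m_u$ and $m_p$ to that order, and those in (27) are their reciprocals. The normalized symbols of $P_0$, $J_0$ and $L_0'$ therefore satisfy

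$$
\hat P(\theta^0)=I+O(|\xi|),\qquad\hat J(\theta^0)=I+O(|\xi|),\qquad\hat L'(\Theta)=\hat L(\theta^0)+O(|\xi|).
$$

For $l\ne0$ we have $\lambda(\theta^l)\simeq1$ and $\sigma(\theta^l)\simeq1+c$. Also $|\xi|^2\lesssim\lambda'\lesssim1$ and $(1+c)|\xi|^2\lesssim\sigma'\lesssim1+c$. Thus (29) gives

$$
\hat P(\theta^l)=O(|\xi|),\qquad\hat J(\theta^l)=O(1).
$$

It follows that $\hat P$ is bounded. In both $I-\hat P\hat J$ and $\hat P^T\hat L-\hat L'\hat J$, the block column belonging to $\theta^0$ is $O(|\xi|)$, and the other block columns are $O(1)$. By (29), column $l$ is therefore $O(\gamma(\theta^l)^{1/2})$. Together with the bound on $\hat L^{-1}$, this proves (28) on this space of harmonics.

If $\xi=0$, the transfers connect only $\theta^0$ and $\Theta$. The pressure coefficients there vanish by the reflection symmetry or the zero mean. If $\alpha=0$, the velocity coefficients vanish too. If $\alpha\ne0$, the transfers act as the identity on them, and $L_0'$ agrees with $L_0$. The remaining harmonics have $\gamma\simeq1$, so the estimates hold again. Summing the squared estimates over $\Theta$ completes the proof. □

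*4.3 Approximation property with no-slip walls*

**Theorem 7** Let $m\ge3$ be odd, and let $\delta$ be as in Proposition 3. For all $c\ge0$, we have $\|Px'\|_X\lesssim\|x'\|_{X'}$ and

$$
\|(I-PL'^{-1}P^TL)x\|_X\lesssim\|x\|_X^{1-\delta}\,[Lx]^\delta. \tag{32}
$$

Proof. The differences $L-L_0$, $L'-L_0'$, $P-P_0$ and $J-J_0$ involve only velocities. They read and write only in wall strips, and have bounded Euclidean norms. Moreover, $\|v\|_A\lesssim\|v\|_{A_0}+\|v\|_\partial$. Proposition 6 and (7) therefore give

$$
\|Px'\|_X\lesssim\|P_0x'\|_{X_0}+\|u'\|_\partial\lesssim\|x'\|_{X'} .
$$

Write $x=(u,p)$ and $Lx=(f,g)$, and let $\eta$ be the right side of (32). By Proposition 3 and $[Lx]\lesssim\|x\|_X$, we have $\|f\|+\|u\|_\partial\lesssim\eta$. Since $L_0x=(f-(A-A_0)u,\ g)$, relations (4) and Cauchy–Schwarz give

$$
\|\Gamma^{1/2}L_0x\|_{X_0^*}\lesssim\|f\|+\|u\|_\partial+\|g\|_{\Sigma^{-1}}^{1/2}\|\Gamma g\|_{\Sigma^{-1}}^{1/2}\lesssim\eta+\|x\|_X^{1/2}[Lx]^{1/2}\lesssim\eta. \tag{33}
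$$

By (28) and the locality of $P$ and $J$,

$$
\|x-PJx\|_X\lesssim\|x-P_0J_0x\|_{X_0}+\|u\|_\partial\lesssim\eta. \tag{34}
$$

Next, decompose

$$
\begin{aligned}(P^TL-L'J)x={}&(P_0^TL_0-L_0'J_0)x-L_0'(J-J_0)x\\&+(P-P_0)^TLx+P_0^T(L-L_0)x-(L'-L_0')Jx .\end{aligned}
$$

Note that $\|\cdot\|_{X'^*}\le\|\cdot\|_{X_0'^*}$. In $X'^*$, the first term is $O(\eta)$ by (28) and (33), and the second is $O(\|u\|_\partial)$. The last three terms are momentum residuals supported in the coarse wall strip, with Euclidean norm $O(\|f\|+\|u\|_\partial)$. By (7) and duality, their $X'^*$ norms obey the same bound. Hence

$$
\|(P^TL-L'J)x\|_{X'^*}\lesssim\eta. \tag{35}
$$

Finally,

$$
(I-PL'^{-1}P^TL)x=(x-PJx)-PL'^{-1}(P^TL-L'J)x .
$$

Apply (34), (35), the bound on $P$, and Proposition 1 on the coarse grid. □

## 5. Convergence zone of the stabilization parameter

*5.1 Odd coarsening ratios*

Let $n=n_0m^k$ with $n_0\ge2$ fixed. The W-cycle performs $\nu$ sweeps and restricts the residual by $P^T$. It then applies two coarse cycles starting from zero, and adds the correction prolonged by $P$. Rule (24) is applied from each level to the next. The coarsest problem is solved exactly.

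**Theorem 8** Let $d\ge2$ and let $m\ge3$ be odd. Use the Jacobi sweep with $0<\omega<1$, or the two-color sweep with $0<\omega\le\omega_0(d)$. There are $C$ and $\nu_0$, depending only on $d$, $m$ and $\omega$, such that the error operator $E$ of the W-cycle for the no-slip system (2) satisfies

$$
\|E\|_X\le C\nu^{-\delta/4}\le\tfrac12\qquad\text{for all }\nu\ge\nu_0,\quad k\ge1,\quad c\in[0,\infty). \tag{36}
$$

Here $\delta=\delta(d)>0$. One cycle costs $O(\nu n^d)$ arithmetic operations, independently of $c$.

Proof. With $E'$ denoting the coarse error operator,

$$
E=(I-PL'^{-1}P^TL)S^\nu+PE'^2L'^{-1}P^TLS^\nu .
$$

Theorems 5 and 7 bound the first term by $C_1\nu^{-\delta/4}$. By duality, $P^T$ is bounded from $X^*$ to $X'^*$. Proposition 1 and Theorem 5 then bound the second term by $C_2\|E'\|_{X'}^2$.

The constants are independent of the grid and its parameter, so they apply on every level. Suppose that $4C_1C_2\nu^{-\delta/4}\le1$. Induction from $E=0$ on the coarsest grid gives $\|E\|_X\le2C_1\nu^{-\delta/4}$, and (36) follows for large $\nu_0$.

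All stencils have bounded size and $2m^{-d}<1$. The work is therefore a convergent geometric sum times $\nu n^d$. □

*5.2 Even coarsening ratios*

For even $m$, all checkerboard frequencies are harmonics of the frequency zero. One coarse grid then has too few unknowns to correct them. This is the mechanism behind the observation in [12] and the scalar mirror-point obstruction discussed in [13]. We make it quantitative for (2).

For an unbounded set of multiples $n$ of $m$, consider cycles

$$
E=S_2(I-QRL)S_1,\qquad S_i=I-B_iL. \tag{37}
$$

The linear map $Q$ is arbitrary. It contains the prolongation and the whole coarse-grid solver, with any operators, parameters and cycle type. We assume the following.

(a) The restriction $R$ produces at most $2^d+d-2$ numbers per coarse cell. For $d\ge2$, this includes the usual number $d+1$.

(b) On residuals supported more than a fixed number of layers from the walls, $R$ and $B_1$ are given by finite stencils. These stencils are independent of $n$ and invariant under translation by $m\mathbb Z^d$. They may depend on $c$.

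(c) $S_2S_1=I-\bar BL$, where $\|\bar Br\|_X\le\beta\|r\|$ with $\beta>0$ independent of $n$.

For $c\le1$ and even $m$, the sweeps of Theorem 5 meet the requirements on the relaxation. With $\nu$ sweeps in total, $\bar B=\sum_{j<\nu}S^jB$, so (15) and (19) allow $\beta=C(d,\omega)\nu$.

**Theorem 9** Let $d\ge2$, let $m$ be even, and let $0\le c\le1$. Every family (37) satisfying (a)–(c) obeys

$$
\liminf_{n\to\infty}\ \sum_{j=0}^\infty\|E^j\|_X\ \ge\ \frac{1}{C_d\,\beta\sqrt c}, \tag{38}
$$

where $C_d$ depends only on $d$. For $c=0$ the right side is $+\infty$.

Proof. We first work on the infinite grid, grouped into blocks of $m^d$ cells. A finitely supported $x$ corresponds to a vector $\hat x(\Theta)$ of trigonometric polynomials. By (a) and (b), $RLS_1$ corresponds to a trigonometric polynomial matrix $M(\Theta)$ with at most $2^d+d-2$ rows. Both $\|Lx\|^2$ and

$$
\|x\|_{\rm loc}^2:=\|u\|_A^2+\|Fp\|^2+\|Gp\|^2+c\|p\|_N^2
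$$

are integrals of continuous Hermitian forms in $\hat x(\Theta)$. Distinct harmonics are orthogonal in both forms.

Let $\Theta=m\xi$ with $\xi\ne0$ small. Since $m$ is even, the harmonics of $\Theta$ include $\xi+\pi\alpha$ for every $\alpha\in\{0,1\}^d$. Let $\mathcal V_\xi$ be spanned by the following modes.

- At frequency $\xi$, take all amplitudes $(v,p)$ with $v\cdot\sin\xi=0$, the sine being taken componentwise. They form a space of dimension $d$, and $L$ maps them to $(\lambda v+ip\sin\xi,\ c\lambda p)$.
- At each $\theta=\xi+\pi\alpha$ with $\alpha\ne0$, take the amplitude $(-i\lambda^{-1}\sin\theta,\ 1)$. It is mapped to $(0,\sigma(\theta))$, and $\sigma(\theta)\lesssim|\xi|^2+c$.

The pressure weight in $\|\cdot\|^2_{\rm loc}$ is equivalent to $\sigma$, and $\sigma(\xi)\simeq1$. Hence, on $\mathcal V_\xi$, the form of $\|Lx\|^2$ is at most $C(d)(|\xi|^2+c)$ times the form of $\|x\|^2_{\rm loc}$. The latter form is positive definite there. Since $\dim\mathcal V_\xi=2^d+d-1$, this space contains a nonzero null vector $a$ of $M(\Theta)$.

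We now pass from this plane wave to a finitely supported function. Choose $\xi$ with $\xi_1\ne0$ such that $M(m\xi)$ has the maximal rank of $M$. This excludes only a null set, so $\xi$ can be arbitrarily small. Apply Cramer's rule to a maximal minor that is nonzero at $m\xi$. It gives a trigonometric polynomial vector $\hat x$ with $M\hat x\equiv0$ and $\hat x(m\xi)=a$.

Multiply $\hat x$ by $1-e^{i\Theta_1}$, and then by a trigonometric polynomial whose squared modulus is a Fejér kernel of high order centered at $m\xi$. The first factor gives the pressure mean zero. The second concentrates both quadratic forms at $m\xi$. We obtain a finitely supported $x\ne0$ with

$$
RLS_1x=0,\qquad\|Lx\|^2\le2C(d)(|\xi|^2+c)\,\|x\|^2_{\rm loc}. \tag{39}
$$

For all large $n$, a translate of $x$ by a vector in $m\mathbb Z^d$ lies far enough from the walls for (39) to hold in the cube. There $\|x\|_{\rm loc}\simeq\|x\|_X$ by (5). The coarse-grid correction of $x$ vanishes, so

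$$
\|(I-E)x\|_X=\|\bar BLx\|_X\le C_d\,\beta\,(|\xi|^2+c)^{1/2}\|x\|_X .
$$

If the series in (38) converges, then $x=\sum_jE^j(I-E)x$. Its sum is therefore at least $1/\big(C_d\beta(|\xi|^2+c)^{1/2}\big)$, and this is trivially true if it diverges. Let $n\to\infty$ and then $\xi\to0$. □

In particular, a mesh-independent estimate $\|E^j\|_X\le C_0\rho^j$ with $\rho<1$ requires

$$
c\ \ge\ \Big(\frac{1-\rho}{C_dC_0\beta}\Big)^2 . \tag{40}
$$

Under (a)–(c), with an even ratio and bounded $\beta$, every zone of uniform convergence thus stays away from $c=0$.

## 6. Conclusion

For the non-staggered no-slip Stokes scheme in a cube, the possibility of multigrid convergence uniform in $c$ is decided by the parity of the coarsening ratio. With an odd ratio, the parameter rule (24), the transfers (26) and enough damped distributive sweeps, the W-cycle converges at linear cost uniformly on $0\le c<\infty$. Pressure stabilization is therefore not needed for optimal convergence of the solver in the norm (6), and $c$ may be chosen on grounds of accuracy. With an even ratio, no choice of prolongation or coarse solver achieves this under (a)–(c) with bounded $\beta$. Methods with several coarse grids, or with restrictions of longer period, can fall outside these assumptions.

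We have not evaluated $\nu_0$, $\delta$ or the two-color threshold $\omega_0$. The convergence theorem does not cover the V-cycle, the undamped two-color sweep, or domains other than the cube.
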